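# How Much Can a Hiring Credit Hurt Its Target Group?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact worst-case incidence of a wage tax credit in the screening model of Huang (2026), where eligible workers can conceal their status. Suppose the credit rises from $\sigma$ to $\tau$. For every smooth, strictly convex, single-crossing cost function and all positive continuous type densities, the target group keeps at least the fraction $(\tau-\sigma)/(1-\sigma)$ of its total rent and of its jobs. Neither fraction can be improved, even if the target group has higher costs in the sense of first-order stochastic dominance. When $\sigma>0$, the rent bound also stays sharp under the reverse likelihood ratio order and the other distributional assumptions of Huang's main theorem. Even with strictly monotone virtual costs, any increase of the credit to $\tau$ can cut the group's rent to nearly the fraction $\tau$. The same construction shows that Huang's separate-then-pool characterization fails for general cost functions.

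## 1 Introduction

An employer who receives a subsidy for some of her workers will redesign her contracts, and the redesign need not favor those workers. This paper determines how much they can lose.

The leading example is the Work Opportunity Tax Credit (WOTC), which refunds about 40% of qualifying wages paid to members of certain target groups. Huang (2026) models it as a screening problem. A principal (she) faces agents with private cost types. An agent in the target group, called a trait agent, can prove his status or hide it. A non-trait agent cannot claim it.

Huang characterizes the optimal contracts when the two cost distributions are ordered by likelihood ratio. He also argues that the credit cannot hurt a trait agent, who may always take a non-trait contract. That option compares the two groups under one credit, but it does not compare two credits. Does any protection hold across credits, and how much of it depends on the ordering?

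Our first main result (Theorem 1) is a guarantee that needs no ordering or hazard rate condition. When the credit rises from $\sigma$ to $\tau$, the trait group keeps at least the fraction
$$\rho:=\frac{\tau-\sigma}{1-\sigma}$$
of its total rent and of its jobs. This is the proportion by which the employer's net cost of a wage dollar falls. The result covers general convex single-crossing costs and all optimal menus, including those with bunching.

Our second main result (Theorem 2) is that both guarantees are sharp for every $\sigma<\tau$. If trait agents have higher costs in the likelihood ratio order, none of them loses (Proposition 1). If they have higher costs only in the sense of first-order stochastic dominance, the worst case can already be approached. For $\sigma>0$, the worst case for rents can also be approached under the reverse likelihood ratio order.

These examples use irregular primitives, so we also study well-behaved ones (Theorem 3). For a newly introduced credit, the rent bound stays sharp with strictly monotone virtual costs, and the hiring bound stays sharp with quadratic cost. All our examples have a small trait share and depend on $(\sigma,\tau)$.

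On the methodological side, the rent guarantee is proved without solving for the optimal menu. We cross the two optimal menus and repair the disclosure constraint by capping the marginal wage.

### Related Literature

The closest work is Huang (2026), whose model extends Mussa and Rosen (1978). A trait agent has a type-dependent outside option, as in Jullien (2000) and Augias and Uhe (2025), and we verify our examples with multipliers of the kind Jullien uses. One-way incentive constraints across groups appear in Sher and Vohra (2015), Fiat et al. (2016) and Vaidya (2023). Vaidya compares disclosure regimes and shows that voluntary disclosure can be the worst one for consumers. We fix the regime and vary a subsidy.

Perverse incidence under multiproduct monopoly goes back to Edgeworth (1925). D'Annunzio and Russo (2022a, 2022b) give conditions under which ad valorem taxes raise supply or welfare, including under nonlinear pricing. Coate and Loury (1993) show that affirmative action can hurt its beneficiaries through beliefs and investment. These papers concern the sign of an effect, and we determine its worst-case size. Bergemann, Heumann and Morris (2023) prove distribution-free guarantees in screening, measured against efficient surplus. We know of no earlier sharp bound across subsidy rates.

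Our proofs borrow the exchange of maxima and minima from Topkis (1978), an integration argument from Quah and Strulovici (2009), and the profit-sharing perturbation of Madarász and Prat (2017).

Section 2 sets up the model. Section 3 gives the guarantee and its sharpness, and Section 4 treats regular and quadratic costs. Section 5 discusses policy and Section 6 concludes. Proofs are in Appendix A.

## 2 The Screening Model

An agent has a cost type $\theta\in[0,1]$ and a group $j\in\{T,N\}$. The trait group $T$ has share $\pi\in(0,1)$. Types in group $j$ have distribution $F^j$ with a positive continuous density $f^j$. A contract $(w,q)\in\mathbb R_+^2$ gives the agent $w-C(q,\theta)$, and walking away gives zero.

The cost $C$ is twice continuously differentiable, with $C_q\ge0$, $C_{qq}>0$ and $C_{q\theta}>0$. Output sells at a price $P>C_q(0,0)$. We make explicit two conditions that Huang's quadratic specification satisfies: $C(0,\theta)=0$, and $C_q(q,0)\to\infty$ as $q\to\infty$. We call $(P,\pi,C,F^T,F^N)$ an *economy*. As in Huang's model, contracts are deterministic.

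### 2.1 Agent's Problem

A *schedule* is a pair $(q,U)$ in which $q\ge0$ is non-increasing, $U(1)\ge0$, and
$$U(\theta)=U(1)+\int_\theta^1C_\theta(q(x),x)\,dx .$$
Its wage is $w=U+C(q,\theta)$. Schedules are exactly the mechanisms that are incentive compatible and individually rational within a group. A *menu* consists of one schedule for each group, subject to the disclosure constraint $U^T\ge U^N$ (Huang 2026, Lemmas 1–3). When we modify $q$, we hold $U(1)$ fixed unless we say otherwise.

### 2.2 Principal's Objective

For a price $p$, let
$$\Pi^j_p(q,U)=\int(pq-w)\,dF^j=\int_0^1J^j_p(q(\theta),\theta)\,d\theta-U(1),\qquad J^j_p:=(pq-C)f^j-C_\theta F^j .$$
Under a credit $t\in[0,1)$, the principal bears the fraction $1-t$ of trait wages. With $p_t:=P/(1-t)$, she maximizes
$$\pi(1-t)\,\Pi^T_{p_t}(q^T,U^T)+(1-\pi)\,\Pi^N_P(q^N,U^N)$$
over menus. Given an optimal menu at $t$, the trait group's *rent* and *hiring rate* are
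$$R(t)=\int U^T\,dF^T,\qquad H(t)=\int\mathbf 1\{q^T>0\}\,dF^T .$$
Every statement below holds for every selection of optimal menus. Throughout, $0\le\sigma<\tau<1$. Note that $p_\sigma=(1-\rho)p_\tau$.

We refer to four assumptions from Huang (2026). None is imposed unless stated.

1. **Monotone Likelihood Ratio Property (MLRP):** $f^T/f^N$ is non-decreasing.
2. **Reverse MLRP:** $f^T/f^N$ is non-increasing.
3. **Monotone Reverse Hazard Rate:** $F/f$ is non-decreasing for $F^T$, for $F^N$, and for each mixture $(1-t)\pi F^T+(1-\pi)F^N$.
4. **Monotone Rent Gap:** $F^T/f^T-F^N/f^N$ is non-decreasing.

## 3 Incidence of the Tax Credit

### 3.1 The Agent's Problem

Let $e_p(\theta)$ be the efficient quantity at price $p$, the maximizer of $pq-C(q,\theta)$. It is continuous and non-increasing in $\theta$, and non-decreasing in $p$.

We will need to remove overproduction from a trait schedule. Truncating $q$ at $e_p$ lowers rents and may violate the disclosure constraint. The next lemma avoids this.

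**Lemma 1 (Trimming).** *Fix $p>0$. For every schedule $(q,U)$ there is a schedule $(\hat q,\hat U)$ such that*

1. *$\min\{q,e_p\}\le\hat q\le e_p$;*
2. *$\hat U\le U$;*
3. *$\hat U\ge V$ for every schedule $(q',V)$ with $V\le U$ and $q'\le e_p$ almost everywhere.*

### 3.2 The Principal's Problem

**Lemma 2 (No Overproduction).** *An optimal menu exists at every credit $t$. Every optimal menu has $q^N\le e_P$ and $q^T\le e_{p_t}$ almost everywhere.*

We first record that Huang's incidence conclusion is correct under MLRP, even without Assumptions 3 and 4.

**Proposition 1.** *Under MLRP, raising the credit weakly raises $q^T$ almost everywhere and $U^T$ everywhere.*

Without MLRP, the following guarantee remains.

**Theorem 1.** *In every economy, $R(\tau)\ge\rho R(\sigma)$ and $H(\tau)\ge\rho H(\sigma)$.*

**Theorem 2.** *Fix $\sigma<\tau$ and $\varepsilon>0$.*

1. *For each $h\in(\rho,1)$, there is an economy satisfying $F^T\le F^N$ and Assumption 3 in which*
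$$H(\tau)<(h+\varepsilon)H(\sigma)\qquad\text{and}\qquad R(\tau)<(\rho/h+\varepsilon)R(\sigma).$$
2. *If $\sigma>0$, there is an economy satisfying reverse MLRP and Assumptions 3 and 4 in which $R(\tau)<(\rho+\varepsilon)R(\sigma)$.*

Taking $h$ near $\rho$ and near $1$ shows that neither constant in Theorem 1 can be raised.

The loss is caused by the disclosure option itself. Suppose the non-trait menu guarantees a rent to the most efficient trait agents, who have mass $r$. Hiring a costly trait agent normally raises the rent of every lower type. Here the principal owes that rent to mass $r$ anyway, so the hire comes at a discount of $r$.

A higher credit can lead her to expand another contract, which then delivers the guaranteed rent. The discount $r$ on the costly hire disappears, and the credit replaces it with a discount of only $\rho$. The hire can therefore be dropped when $r>\rho$. The agents in mass $r$ keep their jobs and rents, which explains the constant.

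We now outline the proof of the rent guarantee. At $\tau$, the principal could combine the old non-trait schedule with the maximum of the old and new trait quantities. At $\sigma$, she could combine the new non-trait schedule with the trimmed new trait schedule. When we add the two optimality inequalities, non-trait profits and production surplus drop out. What remains says that the rent created where output rises is at least $\rho$ times the wages destroyed where output falls.

**Example 1.** A discrete version shows the mechanism. Let $P=60$ and $\tau=0.4$, so $p_\tau=100$. Output is $0$, $1$ or $2$ units, and there are three trait types.

| | Low | Middle | High |
|---|---|---|---|
| Mass | 0.5 | 0.3 | 0.2 |
| Cost of first unit | 0 | 0 | 21 |
| Cost of second unit | 38 | 59 | 200 |

Hold fixed a non-trait contract that pays 59 for two units. It guarantees the low type a rent of 21. The next table gives the change in $\Pi^T_p$ relative to outputs $(2,1,0)$.

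| Outputs | Rents | $p=60$ | $p=100$ |
|---|---|---|---|
| $(2,1,1)$ | $(21,21,0)$ | **1.5** | 9.5 |
| $(2,2,0)$ | $(21,0,0)$ | 0.3 | **12.3** |
| $(2,2,1)$ | $(42,21,0)$ | −8.7 | 11.3 |

The credit removes 20% of trait jobs and 37.5% of trait rent, and no trait agent gains.

## 4 Incidence under Regular and Quadratic Costs

With a general cost function, Assumptions 3 and 4 have little force, because relabeling the types can make them true (Lemma 5). The proof of Theorem 2 uses this. A restriction that relabeling cannot produce concerns the virtual marginal costs
$$\Psi^j(q,\theta)=C_q(q,\theta)+\frac{F^j(\theta)}{f^j(\theta)}C_{q\theta}(q,\theta).$$
Call an economy *regular* if $\Psi^T$ and $\Psi^N$ have strictly positive partial derivatives in both arguments.

**Theorem 3.** *Fix $\sigma<\tau$ and $\varepsilon>0$.*

1. *There is a regular economy, with $F^T$ uniform and Assumption 3 satisfied, in which $R(\tau)<(\tau+\varepsilon)R(\sigma)$. If $\sigma>0$, it can also be taken to satisfy reverse MLRP and Assumption 4.*
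2. *There is an economy with $C(q,\theta)=\frac12q^2+\theta q$ in which $H(\tau)<(\tau+\varepsilon)H(0)$.*

Since $\rho=\tau$ when $\sigma=0$, both parts match Theorem 1 for a new credit. Part 1 also applies when $\sigma$ is arbitrarily close to $\tau$.

The first construction limits the scope of Huang's characterization. Part 2 of his Theorem 1 asserts that, under reverse MLRP and Assumptions 3 and 4, $U^T(1)=0$ and the optimal menu at credit $t$ has a cutoff. Below the cutoff, $q^T$ solves $\Psi^T=p_t$. Above it, both groups produce the solution of a pooling equation, which can be written as
$$(1-t)\pi f^T(\Psi^T-p_t)+(1-\pi)f^N(\Psi^N-P)=0.\tag{1}$$
We read a quantity as zero when its equation has no nonnegative solution.

**Corollary 1.** *For every credit $\sigma\in(0,1)$, there is a regular economy satisfying reverse MLRP and Assumptions 3 and 4 in which no optimal menu has this form.*

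Huang's proof needs $(F^T/f^T-F^N/f^N)\,C_{q\theta}$ to cross a constant only once along the solution. Assumption 4 controls the first factor but not the second. The issue does not arise in his quadratic specification, where $C_{q\theta}=1$.

## 5 Policy Implication

The table lists the largest fraction that the trait group is guaranteed to keep. An entry with "$\ge$" is a lower bound whose sharpness we do not claim.

| Class of economies | Rent | Jobs |
|---|---|---|
| MLRP | $\ge1$ | $\ge1$ |
| All | $\rho$ | $\rho$ |
| $F^T\le F^N$ and Assumption 3 | $\rho$ | $\rho$ |
| Reverse MLRP, Assumptions 3 and 4, $\sigma>0$ | $\rho$ | $\ge\rho$ |
| Regular, $\sigma=0$ | $\tau$ | $\ge\tau$ |
| Quadratic cost, $\sigma=0$ | $\ge\tau$ | $\tau$ |

In this model, a new 40% credit can remove almost 60% of the target group's rent, or almost 60% of its jobs, and never more. Raising a credit from 25% to 40% can remove almost 80%. These are worst cases for an uncapped credit and are not estimates for the WOTC.

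The table also shows what evidence a policymaker needs. Knowing that the target group is costlier at every quantile does not improve the guarantee at all. Knowing that it is costlier in the likelihood ratio order rules out any loss.

## 6 Conclusion

When eligibility can be concealed, raising a wage credit from $\sigma$ to $\tau$ guarantees the target group exactly the fraction $(\tau-\sigma)/(1-\sigma)$ of its former rent and jobs.

Two questions seem the most natural next steps. The first is the exact rent guarantee in regular economies when $\sigma>0$, which our results place between $\rho$ and $\tau$. The second is the guarantee under reverse MLRP when $\sigma=0$, a case our examples do not cover.

## Appendix A. Omitted Proofs

### A.1 Proofs of Section 3

#### Proof of Lemma 1

Write $e=e_p$, and cap marginal cost at $p$:
$$\tilde C(y,x)=\int_0^y\min\{C_q(v,x),p\}\,dv=py+\min_{0\le v\le y}[C(v,x)-pv].$$
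Then $\tilde C$ has increasing differences, and $\tilde C\le C$ with equality for $y\le e(x)$. The envelope theorem gives $\tilde C_x(y,x)=C_\theta(\min\{y,e(x)\},x)$. Define the continuous tariff
$$W(y)=\min_{x\in[0,1]}\,[U(x)+\tilde C(y,x)].$$

Since $W(y)-py$ is non-increasing, $W(y)-C(y,\theta)$ is strictly decreasing for $y\ge e(\theta)$. Let $\hat U(\theta)$ be its maximum and $\hat q(\theta)\le e(\theta)$ its largest maximizer. Choices from a tariff are incentive compatible, and $\hat U\ge W(0)=U(1)\ge0$. So $(\hat q,\hat U)$ is a schedule. Part 2 follows from $W(y)\le U(\theta)+C(y,\theta)$.

For part 1, let $k=\min\{q(\theta),e(\theta)\}$. For almost every $x<\theta$, the derivative of $U(x)+\tilde C(k,x)$ is $C_\theta(k,x)-C_\theta(q(x),x)\le0$. Hence $W(k)$ is attained at some $x\ge\theta$. For $y<k$,
$$W(k)-W(y)\ge\tilde C(k,x)-\tilde C(y,x)\ge\tilde C(k,\theta)-\tilde C(y,\theta)=C(k,\theta)-C(y,\theta).$$
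Thus $\hat q(\theta)\ge k$.

For part 3, take $\theta$ with $y:=q'(\theta)\le e(\theta)$. The derivative of $V(x)+\tilde C(y,x)$ is
$$C_\theta(\min\{y,e(x)\},x)-C_\theta(q'(x),x).$$
Almost everywhere, it is nonpositive for $x<\theta$ and nonnegative for $x>\theta$. Since $U\ge V$, this gives $W(y)\ge V(\theta)+C(y,\theta)$, so $\hat U(\theta)\ge V(\theta)$. This holds for almost every $\theta$, and hence for all $\theta$ by continuity. ∎

#### Proof of Lemma 2

Take any menu. Replacing $q^N$ by $\min\{q^N,e_P\}$ weakly lowers $U^N$ and raises $Pq-C$, strictly where $q^N>e_P$. Next trim the trait schedule at price $p_t$. By Lemma 1, the disclosure constraint survives and rents do not rise. Also $p_tq-C$ weakly rises, strictly where $q^T>e_{p_t}$. This proves the second claim.

For existence, we may thus restrict to uniformly bounded quantities. We may also require $U^N(1)=0$ and $U^T(1)\le U^N(0)$, since otherwise a constant wage cut is feasible and profitable. Helly's selection theorem and dominated convergence then give a maximizer. ∎

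#### Proof of Proposition 1

Fix $t$. Let $q$ and $q'\le e_P$ maximize $\Pi^T_{p_t}$ and $\Pi^N_P$ separately, ignoring the disclosure constraint. Both have $U(1)=0$. Put
$$D^j(\theta)=J^j(q'(\theta),\theta)-J^j(\min\{q(\theta),q'(\theta)\},\theta),$$
using each group's own price. Moving from $\min\{q,q'\}$ to $q'$ weakly raises $Pq-C$, and raises $p_tq-C$ by at least as much. MLRP gives $f^T/F^T\ge f^N/F^N$. Hence $D^T\ge(F^T/F^N)D^N$.

Replacing $q'$ by $\min\{q,q'\}$ on $[x,1]$ preserves monotonicity, so $\int_x^1D^N\ge0$ for every $x$. The ratio $F^T/F^N$ is positive and non-decreasing, so integration by parts gives $\int_0^1D^T\ge0$. Thus $\max\{q,q'\}$ also maximizes $\Pi^T_{p_t}$, and it forms a menu with $q'$. Every optimal menu therefore solves the two separate problems.

Let $q_0$ and $q_1$ be optimal trait quantities at $\sigma$ and $\tau$. Compare $q_0$ with $\min\{q_0,q_1\}$ at price $p_\sigma$, and $q_1$ with $\max\{q_0,q_1\}$ at price $p_\tau$. Adding gives $(p_\tau-p_\sigma)\int(q_0-q_1)_+\,dF^T\le0$. So $q_1\ge q_0$ almost everywhere, and the utilities are ordered in the same way. ∎

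#### Proof of Theorem 1

**Rents.** For a trait schedule, write
$$S=\int(p_\sigma q-C)\,dF^T,\qquad R=\int U\,dF^T,\qquad B=\int(U+C)\,dF^T .$$
It contributes $\pi(1-\sigma)(S-R)$ to profit at $\sigma$, and $\pi(1-\sigma)(S-R+\rho B)$ at $\tau$.

Let subscripts $0$ and $1$ denote the optimal trait schedules at $\sigma$ and $\tau$. Define a schedule $\vee$ by $q_\vee=\max\{q_0,q_1\}$ and $U_\vee(1)=\max\{U_0(1),U_1(1)\}$. Define $\wedge$ in the same way with minima. Then
$$S_\vee+S_\wedge=S_0+S_1,\qquad R_\vee+R_\wedge=R_0+R_1.\tag{2}$$
Let $N_0$ and $N_1$ be the non-trait contributions to profit in the two optimal menus, divided by $\pi(1-\sigma)$.

Since $U_\vee\ge U_0$, the schedule $\vee$ forms a menu with the old non-trait schedule. Optimality at $\tau$ gives
$$S_1-R_1+\rho B_1+N_1\ge S_\vee-R_\vee+\rho B_\vee+N_0.\tag{3}$$

Now trim $(q_1,U_1)$ at price $p_\sigma$. By Lemma 2, the new non-trait quantity is at most $e_P\le e_{p_\sigma}$ almost everywhere. So the trimmed schedule forms a menu with the new non-trait schedule, and its rent is at most $R_1$. Since $q_0\le e_{p_\sigma}$ almost everywhere, we have $q_\wedge\le\hat q\le e_{p_\sigma}$ almost everywhere. Its surplus is therefore at least $S_\wedge$. Optimality at $\sigma$ gives
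$$S_0-R_0+N_0\ge S_\wedge-R_1+N_1.\tag{4}$$

Add (3) and (4) and use (2):
$$R_\vee-R_0\ge\rho(B_\vee-B_1)\ge\rho(R_\vee-R_1).$$
By (2) again, $R_1-R_\wedge\ge\rho(R_0-R_\wedge)$. Since $R_\wedge\ge0$, we obtain $R_1\ge\rho R_0$.

**Jobs.** Let $x_i=\sup\{\theta:q_i(\theta)>0\}$, with $\sup\emptyset=0$. We may assume $x_1<x_0$. Lemma 2 gives $C_q(0,x_0)\le p_\sigma$.

At $\tau$, it is feasible to replace $q_1$ by $\max\{q_1,\delta\}$ on $[0,x_0]$. Divide the change in $\Pi^T_{p_\tau}$ by $\delta$ and let $\delta\downarrow0$. Dominated convergence gives
$$0\ge\int_{x_1}^{x_0}\partial_qJ^T_{p_\tau}(0,\theta)\,d\theta=\Big[(p_\tau-C_q(0,\theta))F^T(\theta)\Big]_{x_1}^{x_0}.$$
Hence $p_\tau F^T(x_1)\ge(p_\tau-p_\sigma)F^T(x_0)=\rho\,p_\tau F^T(x_0)$. ∎

#### Limit Economies

Each example is first solved in a *limit economy*, which has a continuous cost, arbitrary distributions and a vanishing trait share. Lemmas 3 and 4 in Section A.3 transfer the conclusions to the model of Section 2.

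An *offer* is a compact set $Z$ of contracts containing $(0,0)$. Let $U_Z(\theta)$ be the best utility of type $\theta$ in $Z$. Let $G_Z(\theta)$ be the largest $pq-w$ among his best contracts. The *value* of $Z$ is $v(Z)=\int G_Z\,dF$. A *solution at credit $t$* is a pair $(Y,Z)$ such that:

- $Y$ maximizes the value under $(P,F^N)$ among all offers;
- $Z$ maximizes the value under $(p_t,F^T)$ among offers containing $Y$.

**Finitely many types.** Suppose a group has types $\theta_1<\dots<\theta_I$ with masses $f_i$, cumulative masses $F_i$, and marginal costs $m_i(y)$ that are non-decreasing in $i$. Every offer satisfies
$$U_I\ge0,\qquad U_{i-1}\ge U_i+\int_0^{q_i}(m_i-m_{i-1})\,dy .$$
For $0\le\nu<f_1$, summation by parts gives
$$v+\nu U_1\le\sum_i\int_0^{q_i}a_i(y)\,dy,\qquad a_i=f_i(p-m_i)-(F_{i-1}-\nu)(m_i-m_{i-1}),\tag{5}$$
where the last term is absent for $i=1$. Equality holds exactly when all these constraints bind.

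Suppose the right side of (5) has a unique maximizer, and that it is non-increasing in $i$. The binding constraints then define incentive compatible contracts that attain the bound. With $\nu=0$, this determines the quantities and utilities of the non-trait types in every solution.

The same holds for the trait types, provided $U_i\ge U_Y(\theta_i)$ for all $i$, and either $\nu=0$ or $U_1=U_Y(\theta_1)$. Indeed, adding these contracts to $Y$ attains the bound, while every offer containing $Y$ has $U_1\ge U_Y(\theta_1)$.

**Smoothing.** Let $m(y,\theta)\ge0$ be bounded and non-decreasing in both arguments. Extend it to negative arguments by replacing them with zero. Its *smoothing* is
$$\mathbb E\,m(y-\xi/n,\ \theta-\xi'/n)+(1+y+\theta)/n,$$
where $\xi,\xi'$ are independent with a smooth density supported in $[0,1]$. The smoothing is smooth, positive and unbounded in $y$, and it has positive partial derivatives.

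#### Proof of Theorem 2

**Construction.** Take $P=1-\sigma$, so that $p_\sigma=1$ and $p_\tau=1/(1-\rho)$. In part 2, choose $h$ close to $1$. Choose $\rho<\mu<r<h$ with $r$ close to $\rho$. In part 2 we have $\rho<\tau$, and we also require $r<\tau$. Choose
$$\frac{1-h}{1-\rho}<\Delta<\frac{1-h}{1-\mu},\qquad \beta=\frac{(1-h)P}{2},\qquad \ell=\frac\Delta\beta,\qquad 1<k<p_\tau<M .$$
Note that $\Delta<1$. Let $\eta>0$ be small, and then let $K$ be large. Let $\gamma>0$ be small in part 1, and let $\gamma=0$ in part 2.

There are four types $\theta_i=i/5$. Output is divided into consecutive blocks, with the following marginal costs.

| | $\theta_1$ | $\theta_2$ | $\theta_3$ | $\theta_4$ |
|---|---|---|---|---|
| Trait mass | $r$ | $\eta$ | $h-r-\eta$ | $1-h$ |
| Block 1 (length $1$) | $0$ | $0$ | $\gamma$ | $\Delta$ |
| Block 2 (length $\ell$) | $0$ | $\beta$ | $M$ | $M$ |
| Block 3 (length $K$) | $k$ | $k$ | $M$ | $M$ |
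| Further output | $M$ | $M$ | $M$ | $M$ |

Interpolate linearly between the types, and extend as a constant outside $[\theta_1,\theta_4]$. In (5), $a_i<0$ wherever $m_i=M$.

**The non-trait offer.** In part 1, put non-trait masses $h$ and $1-h$ on $\theta_1$ and $\theta_2$. Then $F^T\le F^N$. On block 2, $a_2=(1-h)P-\beta>0$. So both types produce $1+\ell$.

In part 2, let $F^N$ be $F^T$ conditioned on $\theta\ge\theta_2$. Type $\theta_2$ produces $1+\ell$, and type $\theta_3$ produces $1$. Type $\theta_4$ produces nothing, because his coefficient on block 1 is a positive multiple of
$$(1-h)P-(1-r)\Delta<(1-\tau)\Delta-(1-r)\Delta<0 .$$

In both parts, type $\theta_2$ produces $1+\ell$ and earns no rent. The costs of lower types differ from his only on block 2. Hence
$$U_Y(\theta)=C(1+\ell,\theta_2)-C(1+\ell,\theta)\quad\text{for }\theta\le\theta_2,$$
and $U_Y=0$ above $\theta_2$. In particular, $U_Y(\theta_1)=\Delta$.

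**The trait offer at $\sigma$.** Use (5) with $p=1$ and $\nu=\mu$. All coefficients are positive on block 1, where
$$a_4\ge(1-h)-(1-\mu)\Delta>0 .$$
On block 2, $a_1>0$ and $a_2=\eta(1-\beta)-(r-\mu)\beta<0$. All coefficients are negative on block 3. The unique maximizer and its utilities are
$$q=(1+\ell,1,1,1),\qquad U=(\Delta,\Delta,\Delta-\gamma,0).$$
Since $U_1=U_Y(\theta_1)$, these hold in every solution. Every type yields positive profit.

**The trait offer at $\tau$.** Use (5) with $p=p_\tau$ and $\nu=0$. On block 1, $a_1,a_2,a_3>0$, while
$$a_4=(1-h)p_\tau-\Delta+h\gamma<0.\tag{6}$$
We have $a_1>0$ on blocks 2 and 3. On block 3, $a_2=\eta(p_\tau-k)>0$, and for large $K$ this outweighs any loss on block 2. Thus
$$q=(1+\ell+K,\ 1+\ell+K,\ 1,\ 0),\qquad U=(\Delta+\gamma,\gamma,0,0).$$
These utilities are at least $U_Y$, so they hold in every solution. The ratio of total rents is at most
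$$\frac{r\Delta+\gamma}{h(\Delta-\gamma)},$$
which is as close to $\rho/h$ as we wish.

**Approximation.** Obtain $C_n$ by smoothing the marginal cost and integrating from $q=0$. Replace each atom by a translate of one smooth bump of width $1/n$, and mix in the uniform distribution with weight $1/n$. In part 1, this preserves $F^T\le F^N$.

In part 2, define the non-trait density instead by
$$f_n^N\propto\big(\chi(\theta)+(1+\theta)/n\big)f_n^T .$$
Here $\chi$ is smooth and non-decreasing, equals $0$ on $[0,\theta_1]$, and equals $1$ on $[\theta_2,1]$. Then $f^N_n/f^T_n$ has a positive derivative and $F^N_n\to F^N$ weakly.

Let $\pi_n\to0$. Lemma 3 gives the rent inequalities for large $n$, and it gives $H_n(\sigma)\to1$.

For hiring at $\tau$ in part 1, apply Lemma 4 with $x^N\in(\theta_2,\theta_3)$ and $x^T$ slightly above $\theta_3$. The marginal cost on block 1 has a positive slope near both points, and the relevant limit utilities vanish there. Inequality (6) says that $\varphi^T(\theta_4)<\varphi^T(\theta_3)$. So conditions (i) and (ii) hold. For (iii), the contract of type $\theta_2$ gives $U_Z\ge U_Y+\gamma$ on $[0,\theta_2]$, and the contract of type $\theta_3$ gives $U_Z>0=U_Y$ on $[\theta_2,x^N]$. Therefore $\limsup H_n(\tau)\le h$.

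Finally, fix a large $n$ and relabel the types by Lemma 5. This yields Assumption 3, and in part 2 also Assumption 4. ∎

### A.2 Proofs of Section 4

#### Proof of Theorem 3, Part 1

**Construction.** Take $P=1$. Choose $g\in(\tau,1)$ with $g<\tau+\varepsilon$. Choose $\mu$ and $z$ with
$$\rho<\mu<\rho g/\tau,\qquad \mu<z<g,$$
and with $z<\tau$ if $\sigma>0$. Next choose $0<c<1<b<p_\tau<a<M$ such that
$$(1-\mu)a<p_\sigma,\qquad c+(1-\mu/g)(b-c)>p_\sigma,\qquad(1-\mu/z)M>p_\sigma,\tag{7}$$
$$c+(1-z/g)(b-c)>1.\tag{8}$$
It suffices to take $a$ and $b$ near $p_\tau$, $c$ near $1$, and $M$ large. For the middle inequality in (7), note that its left side tends to $p_\tau(1-\mu\tau/g)>p_\tau(1-\rho)$.

Take $\eta>0$ so small that
$$g+\eta<1-\eta,\qquad(1-\mu+\eta)a<p_\sigma,\qquad\frac{g+\eta}{1-\eta}<\tau+\varepsilon .$$
If $\sigma>0$, also require $(1-\frac{z}{1-\eta})a>1$. This is possible because $z<\tau$.

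Let $F^T$ be uniform. We prescribe the trait virtual marginal cost $\Psi$ on three consecutive blocks of output, whose lengths are fixed below.

| Block | $\Psi$ as a function of $\theta$ |
|---|---|
| 1 | $0$ up to $1-\eta$, then $a$ |
| 2 | $c$ up to $g$, then $b$ up to $g+\eta$, then $M$ |
| 3 | $c$ up to $z$, then $M$ |
| Further output | $M$ |

This $\Psi$ is non-decreasing in output and in type. Define marginal cost by
$$m(y,\theta)=\int_0^1\Psi(y,\theta s)\,ds,\qquad\text{so that}\qquad\theta m_\theta=\Psi-m.\tag{9}$$
In this proof, $m_i(\theta)$ denotes its value on block $i$.

If $\sigma>0$, put $\chi\equiv0$. If $\sigma=0$, let $\chi$ be smooth and non-decreasing, equal to $0$ on $[0,g]$ and to $1$ on $[1-\eta,1]$. Let $F^N$ be the distribution on $[z,1]$ with
$$\frac{F^N(\theta)}{f^N(\theta)}=\theta\,\kappa^N(\theta),\qquad\kappa^N(\theta)=1-(1-\chi(\theta))\frac z\theta .$$
For $\sigma>0$, this is the uniform distribution on $[z,1]$.

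**Solution of the limit economy.** For any offer, the envelope formula and (9) give
$$v+\nu U(z)=\int\!\!\int_0^{q(\theta)}\big[p-(1-\kappa)m-\kappa\Psi\big]\,dy\,dF(\theta)-(1-\nu)U(1).\tag{10}$$
For the non-trait group, $\nu=0$ and $\kappa=\kappa^N$. For the trait group, $\kappa=1-(\nu/\theta)\mathbf 1\{\theta>z\}$. In each block, the bracket is positive below the following cutoff and negative above it.

| | Block 1 | Block 2 | Block 3 |
|---|---|---|---|
| Non-trait | $1-\eta$ | $g$ | $x$ |
| Trait at $\sigma$, with $\nu=\mu$ | $1$ | $g$ | $z$ |
| Trait at $\tau$, with $\nu=0$ | $1-\eta$ | $g+\eta$ | $z$ |

Here $x=z\sqrt{(M-c)/(M-1)}$. To check the table, note that $m=\Psi<1$ below the first jump of each block. Above that jump, the rows are as follows.

- *First row.* On block 1, $\kappa^Na>1$. On block 2, use (8). On block 3, the virtual cost equals $M-(M-c)z^2/\theta^2$ for $\theta\le g$, and it exceeds $1$ for $\theta\ge g$ by (8). Hence $z<x<g$.
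- *Second row.* On block 1, $m_1\le a\eta$ and $\kappa\le1-\mu$, so the virtual cost is below $p_\sigma$. On blocks 2 and 3, use (7).
- *Third row.* Use $b<p_\tau<a<M$.

Choose the block lengths $L_1,L_2,L_3$ so that
$$L_1m_1(1)=L_2\big(m_2(g+\eta)-c\big)=L_3\big(m_3(x)-c\big)=1 .$$
In each row the cutoffs decrease from block to block. So the pointwise maximizer of (10) is almost everywhere unique and non-increasing. With $U(1)=0$, the three rows give the following utilities, all at most $1$.

- $U_Y=1$ on $[0,z]$, and $U_Y=0$ on $[x,1]$.
- At $\sigma$, $U=1$ on $[0,1-\eta]$, and $U>0$ on $[0,1)$.
- At $\tau$, $U=1$ on $[0,g]$, and $U=0$ on $[g+\eta,1]$.

Both trait utilities dominate $U_Y$, with equality at $z$. By (10), they are the trait utilities in every solution. Total rent is therefore at least $1-\eta$ at $\sigma$ and at most $g+\eta$ at $\tau$.

**Regular approximation.** Let $\Psi_n$ be the smoothing of $\Psi$. Define the marginal cost $m_n(y,\theta)$ from $\Psi_n$ by (9), and let $C_n$ be its integral from $q=0$. Both partial derivatives of $m_n$ are positive, and $\Psi^T=\Psi_n$. The monotone functions $C_n$ converge pointwise to the continuous function $C$, and hence uniformly on compact sets.

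Choose smooth $u_n$ such that $u_n(\theta)=\theta$ near $0$, $0<u_n'\le1$, $u_n'=1$ on $[z,1]$, and $u_n(z)\to0$. Define $F_n^N$ by $F^N_n(1)=1$ and
$$F^N_n/f^N_n=u_n+\chi\cdot(\theta-u_n).$$
The density is smooth and positive, this ratio has a positive derivative, and $F_n^N\to F^N$ weakly.

We check that $\Psi^N$ has positive partial derivatives. On $[0,z]$, we have $\partial_\theta m_n=1/(2n)$, so $\Psi^N=m_n+u_n/(2n)$. On $[z,1]$, we have $\Psi^N=(1-\kappa_n)m_n+\kappa_n\Psi_n$, where
$$\kappa_n=1-(1-\chi)\frac{z-u_n(z)}{\theta}\in(0,1]$$
is non-decreasing and $\Psi_n\ge m_n$. The claim follows on both intervals, so the economy is regular.

If $\sigma>0$, then $(f_n^N)'/f_n^N=(1-u_n')/u_n\ge0$, which gives reverse MLRP. Also $\theta-u_n$ is non-decreasing, which is Assumption 4.

For fixed $n$, the ratio $F/f$ of each mixture converges in $C^1$ to $F_n^N/f^N_n$ as $\pi\to0$, uniformly in the credit. So Assumption 3 holds if $\pi_n\to0$ quickly enough. Lemma 3 completes the proof. ∎

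#### Proof of Theorem 3, Part 2

Take $P=1$. Choose $\tau<\mu<r<\min\{1,\tau+\varepsilon\}$, and then
$$\frac{1-r}{1-\tau}<\Delta<\frac{1-r}{1-\mu},\qquad A>\max\Big\{2,\frac r{p_\tau-1}\Big\},\qquad1-\frac{r-\mu}A<\alpha<1 .$$
Let $\gamma>0$ be small. The trait types are $0,\gamma,\Delta$, with masses $r,\ A\gamma,\ 1-r-A\gamma$. All non-trait agents have type $x=\alpha\gamma$. Approximate the distributions as in Theorem 2, using a one-sided bump at $0$. Keep the quadratic cost, and let $\pi_n\to0$.

Consider any limiting solution given by Lemma 3. Type $x$ produces $1-x$ and earns no rent. By Lemma 2, all quantities in $Y$ are at most $1$. Hence
$$(1-x)(x-\theta)_+\le U_Y(\theta)\le(x-\theta)_+ .$$
The maximizer in (5) is
$$q_1=p,\qquad q_2=p-\gamma-\frac{r-\nu}A,\qquad q_3=\Big(p-\Delta-\frac{(F_2-\nu)(\Delta-\gamma)}{f_3}\Big)_+,$$
with $U_1=\gamma q_2+(\Delta-\gamma)q_3$. As $\gamma\to0$, the expression inside $(\cdot)_+$ tends to $p-(1-\nu)\Delta/(1-r)$.

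**At credit $\tau$.** Take $\nu=0$. Then $q_2>1$ and $q_3=0$. The resulting utility exceeds $U_Y$ on $[0,\gamma)$, so this determines the solution. Apply Lemma 4 with $x^N\in(x,\gamma)$ and $x^T$ slightly above $\gamma$. Its condition (i) holds because $p_\tau-\Delta<rp_\tau$ and $\gamma$ is small. Thus $\limsup H_n(\tau)\le r+A\gamma$.

**At credit $0$.** For $\nu\in[0,\mu]$, we have $\gamma q_2<x(1-x)\le U_Y(0)$. At $\nu=0$, $q_3=0$, so $U_1<U_Y(0)$. At $\nu=\mu$, $q_3$ stays bounded away from zero as $\gamma\to0$, so $U_1>\gamma>U_Y(0)$.

Hence some $\nu\in(0,\mu)$ gives $U_1=U_Y(0)$. For this $\nu$, $q_3$ is positive and of order $\gamma$. The quantities are then decreasing, so this determines the solution, and every type yields positive profit. By Lemma 3, $H_n(0)\to1$. ∎

#### Proof of Corollary 1

Fix any $\tau>\sigma$, take the economies from Part 1 of Theorem 3, and put $\theta_0=1-\eta/2$. For large $n$, $\Psi^T(0,\theta_0)>p_\sigma$ and $\Psi^N(0,\theta_0)>P$. By regularity, neither $\Psi^T=p_\sigma$ nor (1) at $t=\sigma$ has a nonnegative solution for any $\theta\ge\theta_0$.

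The asserted form therefore gives $U^T(\theta_0)=0$, wherever the cutoff lies. By Lemma 3, however, the optimal $U^T(\theta_0)$ at credit $\sigma$ converges to a positive number. ∎

### A.3 Technical Lemmas

**Lemma 3 (Continuity).** *Fix $P$ and $t$. Consider economies with $\pi_n\to0$, $F^j_n\to F^j$ weakly, $C_n\to C$ uniformly on compact sets, and uniformly bounded efficient quantities at price $p_t$. Every sequence of optimal menus has a subsequence whose sets of contracts converge to a solution $(Y,Z)$ of the limit economy. Along it, $U_n^N\to U_Y$ and $U^T_n\to U_Z$ uniformly, so $R_n(t)\to\int U_Z\,dF^T$. If $G_Z>0$ almost surely under $F^T$, then $H_n(t)\to1$.*

*Proof.* Let $Y_n$ be the closure of the set consisting of $(0,0)$ and the non-trait contracts of types $\theta>0$. Obtain $Z_n$ by adding the trait contracts in the same way. These sets are uniformly bounded by Lemma 2 and its proof. Along a subsequence, they converge in Hausdorff distance to offers $Y\subseteq Z$, and the utilities converge uniformly.

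Every nested pair of offers defines a menu. Hence $Z_n$ is optimal for the trait group among offers containing $Y_n$. Also, no fixed offer beats $Y_n$ for the non-trait group by more than $O(\pi_n)$, since it could be made to both groups. We prove that $Z$ is optimal. The proof for $Y$ is the same, with $\{(0,0)\}$ as the required subset.

By Skorokhod's theorem, take $\theta_n\sim F^T_n$ converging almost surely to $\theta\sim F^T$. Limits of best contracts are best contracts. Writing $G_n$ for the profit from type $\theta_n$ under $Z_n$, we get
$$\limsup G_n\le G_Z(\theta)\quad\text{almost surely}.\tag{11}$$
Fatou's lemma gives $\limsup v_n(Z_n)\le v(Z)$.

Let $Z^*\supseteq Y$ be any offer. Take $D>\max_{Z^*}|pq-w|$ and $\alpha\in(0,1)$. Raise each wage in $Z^*$ by $\alpha(pq-w+D)$, and then add $Y_n$. For large $n$, every type strictly prefers some modified contract to all of $Y_n$.

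Each modified contract pays the agent the share $\alpha$ of its original profit. Before the modification, a best contract of $\theta$ is within $o(1)$ of optimal for $\theta_n$. So the contract chosen by $\theta_n$ has original profit at least $G_{Z^*}(\theta)-o(1)/\alpha$. Therefore
$$\liminf v_n(Z_n)\ge(1-\alpha)v(Z^*)-\alpha D .$$
Letting $\alpha\downarrow0$ shows that $Z$ is optimal and that $v_n(Z_n)\to v(Z)$.

Together with (11), this convergence gives $G_n\to G_Z(\theta)$ in probability. The optimal menu earns $G_n$ almost surely, and positive profit requires positive output. This proves the last claim. ∎

**Lemma 4 (Hiring Cutoff).** *Along a subsequence from Lemma 3, suppose that $F^T$ and $F^N$ have finite supports, and that the densities tend to zero uniformly on closed sets avoiding both supports. Suppose that $\partial_qC_n\to C_q$ uniformly on $[0,y_0]\times[0,1]$ for some $y_0>0$. Put*
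$$\varphi^N(x)=(P-C_q(0,x))F^N(x),\qquad\varphi^T(x)=(p_t-C_q(0,x))F^T(x).$$
*Let $x^N<x^T$ be points of $(0,1)$ outside the supports such that, for each $j$:*

*(i) $\varphi^j(x^j)>\max\{0,\varphi^j(x)\}$ for all $x>x^j$;*

*(ii) near $x^j$, the limit utility of group $j$ is zero, and $\partial_{q\theta}C_n$ is bounded below by a positive constant for $q\le y_0$;*

*(iii) $U_Z>U_Y$ on $[0,x^N]$.*

*Then $\limsup H_n(t)\le F^T(x^T)$.*

*Proof.* Condition (ii) and the envelope formula give $q_n^j(x^j)\to0$. Let $p$ be the price of group $j$, and put
$$\varphi_n(y,x)=(p-\partial_qC_n(y,x))F_n^j(x),\qquad x_n(y)=\sup\{\theta:q_n^j(\theta)>y\}.$$
Since $\partial_qJ^j_p=\partial_x\varphi_n$, setting $q_n^j=0$ above $x^j$ changes $\Pi^j_p$ by
$$\int_0^{q_n^j(x^j+)}\big[\varphi_n(y,x^j)-\varphi_n(y,x_n(y))\big]\,dy .$$

For large $n$, the integrand is positive. On a small interval $[x^j,x^j+\delta]$, we have $\partial_x\varphi_n<0$, because the density vanishes in the limit while $F^j_n\,\partial_{q\theta}C_n$ does not. Beyond that interval, the limit superior of the maximum of $\varphi_n$ is at most $\max_{x\ge x^j+\delta}\varphi^j(x)_+$. This maximum is attained by upper semicontinuity, so it is below $\varphi^j(x^j)$ by (i). The cut is therefore strictly profitable unless it changes nothing.

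Cutting the non-trait schedule is always feasible. Hence $q_n^N=0$ and $U^N_n=0$ above $x^N$ for large $n$. Cutting the trait schedule lowers utilities by at most $U_n^T(x^T)\to0$, so it is feasible for large $n$ by (iii). Thus $q_n^T=0$ above $x^T$, and $H_n(t)\le F_n^T(x^T)\to F^T(x^T)$. ∎

**Lemma 5 (Relabeling).** *Suppose both densities are smooth and positive. Some smooth increasing relabeling of types makes Assumption 3 hold. If $(f^N/f^T)'>0$, it can also make Assumption 4 hold. Rents, hiring rates, the sign conditions on $C$, and the stochastic orders are unchanged.*

*Proof.* Relabel $\theta$ as $(e^{A\theta}-1)/(e^A-1)$, and transport the cost function with it. Every agent keeps his preferences, which gives the last statement. Each ratio $u=F/f$ is multiplied by a positive constant times $e^{A\theta}$, and
$$(ue^{A\theta})'=e^{A\theta}\,[1+u(A-f'/f)].$$
This is positive for both groups and all mixtures once $A\ge\max_{j,\theta}(f^j)'/f^j$.

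Now let $L=f^N/f^T$ have $L'>0$. The gap
$$d(\theta)=\frac{F^T(\theta)}{f^T(\theta)}-\frac{F^N(\theta)}{f^N(\theta)}=\frac1{f^T(\theta)}\int_0^\theta\Big(1-\frac{L(x)}{L(\theta)}\Big)f^T(x)\,dx$$
is smooth and positive on $(0,1]$, with $d(0)=d'(0)=0<d''(0)$. So $d'\ge0$ near zero, and $d$ is bounded away from zero elsewhere. Hence $d'+Ad\ge0$ on $[0,1]$ for large $A$, which is Assumption 4 after relabeling. ∎
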